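# The Size of Composed Rewrites in Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how large a rule hierarchy must be in order to replace a sequence of reversible sesqui-pushout rewrites of a hierarchy. Such rule hierarchies are the *deltas* that the audit trail of Harmer and Oshurko stores in place of alternative versions. We construct a history of $n$ rewrites of constant size, acting on one graph typed by one schema, for which every delta has size at least $2^n$. Their composition is optimal for this history, up to a constant factor in size, and the cheapest way to replace it by $k\le n$ rewrites has size $\Theta(k2^{n/k})$. The example works for multigraphs and for simple graphs.

We then classify the categories of finite presheaves over a finite category. For a fixed skeleton with at least one edge, the worst-case size of a smallest delta is linear in the size of the history if the presheaf topos is Boolean. It is superpolynomial but subexponential if the topos satisfies the Gödel–Dummett law without being Boolean, and exponential otherwise. In all these presheaf categories, polynomial deltas exist for individual objects and for histories that match every instance of the types they clone.

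## 1 Introduction

The purpose of this work is to find the limits of *delta compression* for hierarchies of graphs. The audit trail designed by Harmer and Oshurko [9] keeps only the current version of a hierarchy. Every other version is represented by a delta, a single reversible rewrite, which is composed with the reverse of each new update. This is useful as long as deltas remain small, but [9] gives no bound on their size.

The composition in [9] is built from pullbacks and can double in size at every step. For instance, if we clone an element of a set and merge the two clones, $n$ times over, the composed rule has $2^n$ preserved elements. This rule does nothing, so one may hope that a more careful construction always produces small deltas. We show that this hope is justified for individual presheaves and fails for hierarchies. The difference is that a rule hierarchy may leave the new types of unmatched elements to be *inferred*, provided that there is exactly one consistent choice.

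Our study has three parts: (1) an *exponential lower bound* for hierarchies of graphs, which holds against arbitrary rule hierarchies and gives a tight trade-off between the number of rewrites and their size (Section 3); (2) a *trimmed composition* for hierarchies of presheaves, which provides general upper bounds (Section 4); and (3) a *classification* of the categories of finite presheaves over a finite category (Section 5). For a fixed skeleton with at least one edge, the worst-case size $\delta(n)$ of a smallest delta for a history of size $n$ is as follows.

| Internal logic of the topos | Example | $\delta(n)$ |
|---|---|---|
| Boolean | sets | $\Theta(n)$ |
| Gödel–Dummett, not Boolean | forests of fixed height $\ge1$ | between $2^{\Omega(\sqrt n)}$ and $2^{o(n)}$ |
| not Gödel–Dummett | multigraphs | $2^{\Theta(n)}$ |

### Related work

Sesqui-pushout (SqPO) rewriting was introduced in [4], its reversible variant in [5], and rewriting in hierarchies in [8, 9]. For individual objects, Behr, Harmer and Krivine have since extended the composition of [9] to a concurrency theorem for general rules in quasi-toposes [1] and placed it in an axiomatic framework [2]. These works construct particular composites. We are not aware of an earlier superpolynomial lower bound on all rule hierarchies with a given effect.

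The closest lower bound comes from data exchange, where Fagin, Kolaitis, Popa and Tan show that composing schema mappings can require second-order dependencies of exponential size [7]. Their composite has to be correct on every database. A delta has to be correct on just one hierarchy, only up to isomorphism, and it may edit the data directly.

We borrow several ideas from other areas. The rule of Section 3 is the usual presentation of the shift by a state splitting followed by an amalgamation [15]. Lemma 1 is a crossing-sequence argument in the style of Hennie [10], and the flow of information across a cut is a familiar invariant of reversible cellular automata [12]. Lemma 10 adapts the argument that there are finitely many cores of bounded tree-depth [14].

## 2 Preliminaries

In this section we recall reversible SqPO rewriting and rule hierarchies, and define the size of a delta. We write PB, PO and PBC for pullback, pushout and final pullback complement. Logarithms are in base 2.

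### 2.1 SqPO Rewriting of Presheaves

Fix a non-empty finite category $\mathbb S$ with $\kappa$ arrows, and let $\mathbf C$ be the category of functors $\mathbb S^{op}\to\mathbf{FinSet}$. It is adhesive [13], as required in [9]. An *element* of $X$ of *sort* $c$ is a member $x$ of $X(c)$. Its *faces* are the elements $xf=X(f)(x)$, where $f$ has codomain $c$. They form a subobject $\langle x\rangle$ with at most $\kappa$ elements. We write $|X|$ for the number of elements of $X$; for a graph, this counts nodes and edges. A *sieve* on $c$ is a subobject of $\mathbb S(-,c)$. A *lift* of $u:X\to Z$ along $p:Z'\to Z$ is an arrow $u'$ with $p\circ u'=u$.

An SqPO rewrite of $G$ with a rule $L\leftarrow P\to R$ is a diagram

$$\begin{array}{ccccc} L&\leftarrow&P&\rightarrow&R\\ \downarrow&&\downarrow&&\downarrow\\ G&\leftarrow&G^-&\rightarrow&G^+\end{array}$$

whose left square, the *restrictive phase*, is a PBC and whose right square is a PO. The vertical arrows are monos, which we treat as inclusions. The elements of $L$ are *matched*. The rewrite is *reversible* if each square is both a PO and a PBC.

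The *border* of an element $x$ of $G$ is the arrow $f\mapsto xf$ from the sieve $\{f\mid xf\in L\}$ to $L$. By the universal property of the PBC [6], applied to representables, the elements of $G^-$ over $x$ correspond to the lifts of its border along $P\to L$. Since POs are computed sort by sort, a commuting left square with vertical monos is both a PO and a PBC exactly when:

- **(R1)** the arrow $G^-\to G$ restricts to a bijection from $G^-\setminus P$ to $G\setminus L$;
- **(R2)** the border of each element of $G\setminus L$ has exactly one lift along $P\to L$.

The same description applies to the right square.

In any SqPO rewrite, a connected component of $G$ disjoint from $L$ reappears unchanged as a component of $G^-$ and of $G^+$. In a graph, the nodes of $G^-$ are those of $P$ together with the unmatched nodes of $G$. These two facts also hold for *simple graphs*, by which we mean directed graphs with loops allowed and without parallel edges.

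### 2.2 Rule Hierarchies and Deltas

A *hierarchy* over a finite directed acyclic graph $(V,E)$, its *skeleton*, is a commuting diagram of objects $G_v$ and arrows $h:G_s\to G_t$ for $(s,t)\in E$. We call $h(x)$ a *type* of $x$. In a hierarchy $G\to T$, we call $G$ the *data* and $T$ the *schema*. A *rule hierarchy* is a hierarchy of rules $L_v\leftarrow P_v\to R_v$ and morphisms of spans.

**Definition** ([9])**.** A *rewrite* of a hierarchy consists of a rule hierarchy and monos $L_v\rightarrowtail G_v$ that commute with typing and satisfy the following *applicability* condition. For each edge $(s,t)$, the composite $G_s^-\to G_s\to G_t$ has exactly one lift $h^-$ along $G_t^-\to G_t$ that restricts to the given arrow $P_s\to P_t$.

The arrows $G_s^+\to G_t^+$ of the result are induced by the POs. The rewrite is *reversible* if it is reversible at every $v$ and the reversed rule hierarchy is applicable to the result.

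If the skeleton has parallel paths, we take it as part of the definition that the arrows $h^-$ commute.

**Definition.** The *size* of a rewrite is $1+\sum_v(|L_v|+|P_v|+|R_v|)$. A *history* is a sequence of consecutive reversible rewrites, and its size is the sum of their sizes. A *delta* for a history is one reversible rewrite that takes its first hierarchy to a hierarchy isomorphic to its last. We write $\delta(n)$ for the least number such that every history of size at most $n$ has a delta of size at most $\delta(n)$.

The category and the skeleton are fixed in this definition, and implied constants may depend on them. The hierarchies being rewritten can be arbitrarily large.

## 3 Exponential Deltas for Graphs

In this section we first bound the information that inference can carry from one part of a data object to another. We then construct a short history that attains this bound. The section applies both to multigraphs and to simple graphs, and Lemma 1 also applies to every $\mathbf C$.

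### 3.1 Inference Across a Cut

Let $X$ be a connected object that is the union of subobjects $A$ and $B$ with $A\cap B=\langle u\rangle$. For graphs, $u$ will be a node. Let $G\to T$ be a hierarchy in which $G$ is a disjoint union of copies of $X$, and suppose that the typing has the same restriction to $A$ in all copies.

Consider $k$ consecutive rewrites of this hierarchy, not necessarily reversible. A copy of $X$ *survives* if none of them matches any of its elements. Let $w_i\ge1$ bound the number of preimages, in the restrictive phase of the $i$-th rewrite, of each schema element of the sort of $u$.

**Lemma 1 (Cut).** *On the surviving copies, the final typing has at most $w_1\cdots w_k$ different restrictions to $A$.*

*Proof.* Take two surviving copies whose typings agree on $A$ before the $i$-th rewrite, and suppose that its arrow $h^-$ takes the same value on their two copies of $u$. On the part $A$ of the first copy, replace the values of $h^-$ by its values on the second copy. The result is an arrow, since nothing changes on $A\cap B$. It lifts the same typing as $h^-$ and has the same restriction to the preserved part of the data rule. By applicability, it equals $h^-$.

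The two copies therefore still agree on $A$ after the rewrite. Hence the $i$-th rewrite multiplies the number of restrictions by at most $w_i$. ∎

### 3.2 Shifting Types

Let $W_m$ be the de Bruijn graph on $\{0,1\}^m$. It has an edge from one word to another when the last $m-1$ letters of the first are the first $m-1$ letters of the second. In particular, $W_1$ has two nodes and all four edges. For $m\ge1$, let $\mathcal R_m$ be the rule hierarchy with the empty data rule and the schema rule

$$W_1\xleftarrow{\ \text{first letter}\ }W_{m+1}\xrightarrow{\ \text{last letter}\ }W_1,$$

applied to the schema $W_1$ through the identity. Its size is $13+6\cdot2^m$. Informally, $\mathcal R_1$ refines each type according to the type of the successor, and then forgets the old type.

Fix $n\ge1$ and put $\ell=2n+2$. The *tape* $\Gamma$ has nodes $0,\dots,\ell$, edges $e_j:j\to j+1$ for $0\le j<\ell$, a loop at $0$, and an edge $\ell\to\ell-1$. A typing of $\Gamma$ by $W_1$ is a word of length $2n+3$. For $0\le i\le n$, let $\mathcal H_i$ be the hierarchy with schema $W_1$ whose data contains, for every $a\in\{0,1\}^n$, one tape typed by

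$$0^{\,n+1-i}\;a\;0^{\,i+2}.$$

**Lemma 2.** *If $i+m\le n$, then $\mathcal R_m$ gives a reversible rewrite from $\mathcal H_i$ to $\mathcal H_{i+m}$.*

*Proof.* The rewrites of the two objects are reversible, since in each square either both horizontal or both vertical arrows are identities.

A lift along the first-letter map must send each node to the word read along any walk of $m$ edges leaving that node. Such walks exist, so there is at most one lift. Every node other than $0$ has just one such walk. The walks leaving $0$ read only zeros, because $m\le n-i$. The assignment is therefore well defined, and it preserves edges. Taking last letters gives the typing of $\mathcal H_{i+m}$.

Every node also ends a walk of $m$ edges, so the lift along the last-letter map is unique as well. ∎

**Theorem 3 (Lower bound).** *In multigraphs and in simple graphs, $\mathcal H_0$ and $\mathcal H_n$ are connected by a history of $n$ rewrites of size $25$. Suppose that $k$ rewrites, reversible or not, take $\mathcal H_0$ to a hierarchy isomorphic to $\mathcal H_n$. If they match $\mu$ data nodes in total, and the $i$-th clones no schema node into more than $w_i\ge1$ nodes, then*

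$$\mu+w_1\cdots w_k\ \ge\ 2^n.\tag{1}$$

*In particular, every delta has size at least $2^n$. For $1\le k\le n$, the least total size of $k$ such rewrites is $\Theta(k2^{n/k})$.*

*Proof.* The history applies $\mathcal R_1$ $n$ times. Use Lemma 1 with $X=\Gamma$, where $A$ and $B$ are induced by the nodes $0,\dots,n$ and $n,\dots,\ell$. Initially every copy of $A$ is typed by zeros.

At least $2^n-\mu$ tapes survive. The isomorphism with $\mathcal H_n$ sends them to distinct tapes, and $\Gamma$ has no non-trivial automorphism. In $\mathcal H_n$, the tape indexed by $a$ carries the word $0a$ on $A$. The surviving tapes thus have pairwise different restrictions to $A$, which proves (1).

Taking each $w_i$ as small as possible, the total size is at least $\mu+\sum_iw_i$. For $k=1$, this is at least $2^n$. In general, either $\mu\ge2^{n-1}$, or $\sum_iw_i\ge k2^{(n-1)/k}$ by the inequality of arithmetic and geometric means. Both bounds are at least $\frac12k2^{n/k}$; for the first, note that $2^{n-n/k}\ge2^{k-1}\ge k$.

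For the upper bound, write $n$ as a sum of $k$ positive integers, each at most $\lceil n/k\rceil$, and use Lemma 2. ∎

**Remark.** When the composition of [9] is applied to $\mathcal R_m$ and $\mathcal R_{m'}$, the overlap is the whole schema. The preserved object is then the PB of $W_{m+1}\to W_1\leftarrow W_{m'+1}$, which is $W_{m+m'+1}$. The composite of our history is therefore $\mathcal R_n$. It has $\mu=0$ and $w_1=2^n$, so it attains equality in (1).

The two versions have size $N=\Theta(n2^n)$. Thus a history of size $O(\log N)$ can force a delta of size $\Omega(N/\log N)$, within a logarithmic factor of a full snapshot.

## 4 Trimmed Composition

In this section we work in $\mathbf C$, over an arbitrary skeleton. We construct a delta for any history, preserving only what the unmatched elements need, and estimate its size.

### 4.1 Threads

Fix a history of $k$ rewrites and of size at most $n$. At each $v\in V$ it gives a zigzag

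$$G_v^0\leftarrow D_v^1\to G_v^1\leftarrow\cdots\leftarrow D_v^k\to G_v^k$$

with $L_v^i\subseteq G_v^{i-1}$, $P_v^i\subseteq D_v^i$ and $R_v^i\subseteq G_v^i$. Let $\Theta_v$ be its limit. An element $x$ of $\Theta_v$, called a *thread*, has compatible components $x^j\in G_v^j$ and $x_i\in D_v^i$. We say that these components *lie on* $x$. Typing acts componentwise and gives arrows $h:\Theta_s\to\Theta_t$.

A thread is *active* if $x_i\in P_v^i$ for some $i$, and *quiet* otherwise. Faces and types of active threads are active.

**Lemma 4.**

1. *A thread that shares a component with a quiet thread is equal to it.*
2. *If a face or a type of an element lies on a quiet thread, then so does the element.*
3. *At most $n$ elements of $G_v^j$ lie on no quiet thread.*

*Proof.* By (R1), an element can be followed uniquely along the zigzag, in each direction, until it belongs to the rule about to be crossed. It lies on a quiet thread exactly when it is never stopped, which gives (1). Following an element commutes with taking faces and types, and the rules are closed under both. This gives (2). Distinct elements of $G_v^j$ cannot be stopped at the same element of a rule, which gives (3). ∎

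Put $b(n)=\kappa(n+1)^\kappa$.

**Lemma 5 (Rigidity).**

1. *Let $x\in\Theta_v$ be quiet, and let $S$ be the sieve of those $f$ for which $xf$ is active. Then $f\mapsto xf$ is the only arrow $S\to\Theta_v$ that lifts $f\mapsto x^0f$.*
2. *At most $b(n)$ active threads of $\Theta_v$ are faces of quiet threads.*
3. *Let $(s,t)\in E$, and let $X\subseteq\Theta_s$ be a subobject containing all quiet threads. Suppose that $g:X\to\Theta_t$ agrees with $h$ on active threads and that, for some $j$, we have $g(x)^j=h(x)^j$ for all $x\in X$. Then $g=h$ on $X$.*

*Proof.* (1) Let $\sigma$ be a lift, and suppose inductively that $\sigma(f)^{i-1}=x^{i-1}f$ for all $f\in S$. The sieve $S_i=\{f\mid x^{i-1}f\in L_v^i\}$ is contained in $S$. We obtain $\sigma(f)_i=x_if$ from (R2) for $f\in S_i$, and from (R1) for $f\in S\setminus S_i$. Hence $\sigma(f)^i=x^if$.

(2) By (1), the active faces of $x$ are determined by the partial function $f\mapsto x^0f$ with domain $S$. By Lemma 4, its values belong to a fixed set of at most $n$ elements. There are at most $(n+1)^\kappa$ such functions, and each accounts for at most $\kappa$ faces.

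(3) Suppose that $g$ and $h$ agree in component $i-1$. Define $g_i:D_s^i\to D_t^i$ by $g_i(x_i)=g(x)_i$ for quiet $x$, and let $g_i$ equal $h^-$ on all other elements. Those other elements form a subobject containing $P_s^i$, by Lemma 4.

If $x$ and $xf$ are quiet, then $g_i(x_if)=g_i(x_i)f$ because $g$ is an arrow. If $x$ is quiet and $xf$ is active, then

$$g_i(x_if)=h(xf)_i=g(xf)_i=g_i(x_i)f.$$

So $g_i$ is an arrow. It lifts the same typing as $h^-$ and agrees with it on $P_s^i$, whence $g_i=h^-$ by applicability. Agreement thus propagates from $j$ to the end of the zigzag. By reversibility it also propagates to the beginning. ∎

### 4.2 The Trimmed Delta

A *seed* is an active thread that is a face or a type of a quiet thread. Let $(P_v)_{v\in V}$ be the closure of the seeds under faces and types. Let $L_v\subseteq G_v^0$ and $R_v\subseteq G_v^k$ consist of the elements that lie on no quiet thread. By Lemma 4, these are closed under faces and types, and the projections $x\mapsto x^0$ and $x\mapsto x^k$ define a rule hierarchy $L_v\leftarrow P_v\to R_v$.

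**Proposition 6.** *This rule hierarchy gives a delta for the history. If there are $q$ seeds, its size is $O(n+q)$.*

*Proof.* Let $D_v\subseteq\Theta_v$ consist of $P_v$ and the quiet threads. The $D_v$ are closed under faces and types. We show that $G_v^0\leftarrow D_v\to G_v^k$ is the lower row of a reversible rewrite.

Condition (R1) follows from Lemma 4(1). If $x$ is quiet, then $x^0f\in L_v$ exactly when $xf$ is active, and in that case $xf$ is a seed. The border of $x^0$ therefore has a lift to $P_v$, which is unique by Lemma 5(1). This is (R2). The arrows $h:D_s\to D_t$ are lifts of the required kind, and they are unique by Lemma 5(3). The same arguments apply from the other end of the zigzag.

Finally, $|L_v|,|R_v|\le n$. Faces commute with typing and parallel typing paths agree, so each seed generates at most $\kappa|V|$ threads. ∎

Call a rewrite *explicit* if, for every edge $(s,t)$, it matches each element of $G_s$ whose type has several preimages in $G_t^-$. This is automatic for individual objects. It also holds for a reversible rewrite in which each $L_s$ is the PB of $L_t$ along the typing.

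We will twice divide a history into *blocks* at a threshold $\tau>0$. Going from left to right, we start a block with one rewrite and extend it as long as its size stays at most $\tau$. Each block has size at most $\tau$ or is a single rewrite. Two consecutive blocks have total size greater than $\tau$, so the number $p$ of blocks satisfies $\lfloor p/2\rfloor<n/\tau$.

**Theorem 7 (Upper bounds).** *Fix $\mathbf C$ and a skeleton, and consider a history of size $n$.*

1. *It has a delta of size $O(n2^n)$.*
2. *For $1\le k\le n$, its end hierarchies are connected by a history of at most $k$ rewrites and of size $k2^{O(n/k)}$.*
3. *If all its rewrites are explicit, it has a delta of size $O(n^\kappa)$.*

*Proof.* (1) An active thread has at most $n$ possible initial components. By (R1), it can be continued across a rewrite of size $\sigma$ in at most $\sigma\le2^\sigma$ ways. There are thus at most $n2^n$ active threads at each $v$.

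(2) The threshold $2n/k$ gives at most $k$ blocks. Apply (1) to each block containing several rewrites. The total size is at most $n+k2^{O(n/k)}$, and $n\le k2^{n/k}$.

(3) If $x$ is quiet, then $h(x)_i$ is the only preimage of $h(x)^{i-1}$. Hence $h(x)$ is determined by $h(x)^0$, and each edge contributes at most $n$ seeds. The remaining seeds are counted by Lemma 5(2). ∎

## 5 Deltas in Categories of Presheaves

In this section we determine which categories $\mathbf C$ behave like graphs. Call $\mathbb S$ *forest-like* if, of any two arrows with the same codomain, one factors through the other. Equivalently, the sieves on each object are totally ordered by inclusion.

The presheaf topos over $\mathbb S$ is Boolean exactly when $\mathbb S$ is a groupoid. It satisfies the Gödel–Dummett law $(p\Rightarrow q)\vee(q\Rightarrow p)$ exactly when $\mathbb S$ is forest-like (see [11] and [3, Proposition 2.5]). Our proofs use only these conditions on $\mathbb S$. In Subsections 5.1 and 5.2, the skeleton is a single edge.

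### 5.1 Simulating Graphs

Suppose that $Y=\mathbb S(-,c)$ has incomparable sieves $S_1$ and $S_2$. Neither contains $\mathrm{id}_c$. A *cell* of a graph $\Delta$ is a node or an edge, and we regard a node as its own source and target. Let $\Phi(\Delta)$ consist of one copy $Y_z$ of $Y$ for each cell $z$, where we identify $(z,y)$ with $(z',y)$ if:

- $y\in S_1$, and $z,z'$ have the same source; or
- $y\in S_2$, and $z,z'$ have the same target; or
- $y\in S_1\cap S_2$.

Together with equality, this is an equivalence relation that respects faces. We write $[z,y]$ for its classes. Letting homomorphisms act on the first coordinate makes $\Phi$ a functor, and $|\Phi(\Delta)|\le\kappa|\Delta|$.

**Proposition 8.** *If $\mathbb S$ is not forest-like, then $\delta(n)\ge2^{\Omega(n)}$.*

*Proof.* We first show that every lift $g$ of $\Phi(u)$ along $\Phi(p)$ is $\Phi(u')$ for a lift $u'$ of $u$ along $p$. Since $g$ preserves the second coordinate, $g[z,\mathrm{id}]=[u'(z),\mathrm{id}]$ for a unique cell $u'(z)$. This cell lies over $u(z)$, so $u'$ sends nodes to nodes and edges to edges. Naturality gives $g[z,y]=[u'(z),y]$ for all $y$. Taking $y\in S_1\setminus S_2$ shows that $u'$ preserves sources, and taking $y\in S_2\setminus S_1$ shows that it preserves targets.

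Now apply $\Phi$ to the schema, to the schema rule of $\mathcal R_1$, and separately to each tape of $\mathcal H_0,\dots,\mathcal H_n$. By Lemma 2 and the preceding paragraph, we obtain a history of size $O(n)$. Its data consists of $2^n$ copies of the connected object $X=\Phi(\Gamma)$. The two parts of the tape give subobjects $A$ and $B$ with $A\cap B=Y_n=\langle[n,\mathrm{id}]\rangle$, so Lemma 1 applies.

The object $X$ may have automorphisms. Each of them permutes the $Y_z$, since these are the maximal subobjects generated by one element. Call distinct cells *adjacent* if $|Y_z\cap Y_{z'}|>|S_1\cap S_2|$, that is, if they have the same source or the same target. The adjacency graph is the path

$$e_0,\ 1,\ e_1,\ 2,\ \dots,\ \ell-2,\ e_{\ell-2},$$

with a triangle attached at its first vertex and a five-cycle with a chord attached at its last. Every automorphism of this graph fixes the path pointwise. Hence every automorphism of $X$ maps each of $Y_1,\dots,Y_n$ to itself.

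In the final copy indexed by $a$, the typing sends $Y_j$ onto $Y_{a_j}\subseteq\Phi(W_1)$ for $1\le j\le n$. As in Theorem 3, the copies surviving a delta must therefore have pairwise different restrictions to $A$. A delta of size $\sigma$ leaves at least $2^n-\sigma$ surviving copies, and we can take $w_1=\sigma$ by (R1). Thus $\sigma\ge2^{n-1}$. ∎

### 5.2 Copying Types in a Star

If $\mathbb S$ is not a groupoid, some arrow $f$ is not a split epi. Let $c$ be its codomain. The sieve $S=\langle f\rangle$ in $Y=\mathbb S(-,c)$ is non-empty and does not contain $\mathrm{id}_c$. For a non-empty finite set $I$, let $\mathrm{St}(I)$ consist of copies $Y_j$ of $Y$, for $j\in I$, all glued along $S$. This object is connected. Its *leaves* $Y_j$ are its maximal subobjects generated by one element.

**Proposition 9.** *If $\mathbb S$ is not a groupoid, then $\delta(n)\ge2^{\Omega(\sqrt n)}$.*

*Proof.* Put $J=\{1,\dots,m\}\times\{\mathrm{in},\mathrm{out}\}$ and $K=J\times\{0,1\}$. The schema is $\mathrm{St}(K)$. A function $\beta:J\to\{0,1\}$ gives a typing of $\mathrm{St}(J)$ through $j\mapsto(j,\beta(j))$. For each $a\in\{0,1\}^m$, the data contains a copy of $\mathrm{St}(J)$ with $\beta(i,\mathrm{in})=a_i$ and $\beta(i,\mathrm{out})=0$.

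For the $i$-th rewrite, put $K_d=K\setminus\{(i,\mathrm{in},1-d)\}$ for $d=0,1$. Use the empty data rule and, through the identity, the schema rule

$$\mathrm{St}(K)\leftarrow\mathrm{St}(K_0)+\mathrm{St}(K_1)\to\mathrm{St}(K).$$

Both legs are inclusions on each summand, except that the right leg exchanges $(i,\mathrm{out},0)$ and $(i,\mathrm{out},1)$ on the second summand.

Along either leg, a connected copy must lift into one summand. Its leaf $(i,\mathrm{in})$ forces this to be $\mathrm{St}(K_{a_i})$, where the lift exists and is unique. The rewrite is thus reversible, and it sets $\beta(i,\mathrm{out})=a_i$. The $m$ rewrites form a history of size $O(m^2)$.

Apply Lemma 1 to a delta of size $\sigma$, with $A$ the union of the out-leaves and $B$ the union of the in-leaves. The isomorphism with the last hierarchy sends the surviving copies to copies with distinct indices $a$, possibly permuting their leaves. A restriction to $A$ then specifies the types of $m$ different leaves of the copy indexed by $a$, and so at least $m/2$ letters of $a$. At most $2^{m/2}$ surviving copies can share a restriction. Therefore $2^m-\sigma\le\sigma2^{m/2}$, which gives $\sigma\ge2^{m/2-1}$. ∎

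### 5.3 Counting Seeds in Forests

Let $\mathbb S$ be forest-like and let the skeleton be arbitrary. Write $y\le x$ when $y$ is a face of $x$. In this preorder, any two faces of an element are comparable. Put

$${\uparrow}x=\{z\mid x\le z\},\qquad A_x=\langle x\rangle\cup{\uparrow}x,\qquad\partial x=\langle x\rangle\setminus{\uparrow}x.$$

Both $A_x$ and the complement of ${\uparrow}x$ are subobjects, and their intersection is $\partial x$. Moreover, $\partial x$ is empty or equals $\langle xf\rangle$ for some $f$.

A *cone over $Z$* is a triple $(A,x,u)$ with $A=A_x$ and $u:A\to Z$. Two cones are *equivalent* if there are arrows over $Z$ between them, in both directions, that preserve the distinguished elements.

**Lemma 10.** *For every object $Z$, there are finitely many equivalence classes of cones over $Z$.*

*Proof.* We use downward induction on $|\langle x\rangle|\le\kappa$. Choose a representative $z$ of each minimal class of the preorder strictly above $x$, and an arrow $f_z$ with $zf_z=x$. Then $A$ is the union of $\langle x\rangle$ and the $A_z$. Since faces of a common element are comparable, two different $A_z$ intersect exactly in $\langle x\rangle$.

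Record the isomorphism class of $(\langle x\rangle,x,u)$ and the set of pairs consisting of $f_z$ and the class of $(A_z,z,u)$. By induction there are finitely many records. If two cones have the same record, each $A_z$ in one has an arrow to a corresponding $A_{z'}$ in the other. These arrows send $x$ to $x'$, so they glue with the isomorphism $\langle x\rangle\to\langle x'\rangle$. By symmetry the cones are equivalent. ∎

We now return to the threads of a history of size at most $n$.

**Lemma 11.** *Let $(s,t)\in E$ and let $x,x'\in\Theta_s$ be quiet. Suppose that $\varphi:A_x\to A_{x'}$ sends $x$ to $x'$ and satisfies $h\varphi=h$ on $\partial x$. If, for some $j$, we have $h(\varphi z)^j=h(z)^j$ for all $z\in A_x$, then $h(x)=h(x')$.*

*Proof.* Glue $h\varphi$ on $A_x$ with $h$ on $\Theta_s\setminus{\uparrow}x$. All threads in ${\uparrow}x$ are quiet, so Lemma 5(3) shows that the resulting arrow is $h$. ∎

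**Proposition 12.** *If $\mathbb S$ is forest-like, then $\delta(n)\le2^{o(n)}$. If $\mathbb S$ is a groupoid, then $\delta(n)=O(n)$.*

*Proof.* By Proposition 6, it suffices to count seeds.

Suppose first that $\mathbb S$ is a groupoid. Then quiet threads have no active faces, $A_x=\langle x\rangle$ and $\partial x=\emptyset$. By Lemma 11, the type $h(x)$ of a quiet thread is determined by $h(x)^0$ and the stabilizer of $x$. By Lemma 4, there are thus $O(n)$ seeds.

In general, fix an edge $(s,t)$ and an integer $\tau$ with $3\le\tau\le n$. By Lemma 10, some number $F(\tau)$ bounds the number of classes of cones over any object of size at most $\tau+\kappa$. Let $N_r$ be the number of active threads $h(x)$ with $x\in\Theta_s$ quiet and $|\langle x\rangle|\le r$. We have $N_0=0$, and we need to bound $N_\kappa$.

At most $b(n)$ of these threads are faces of quiet threads. For all the others, $h(z)$ is active for every $z\in A_x$. The subobject

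$$Z_j(x)=\{h(z)^j\mid z\in A_x\}\subseteq G_t^j$$

then consists of elements that lie on no quiet thread. We distinguish two cases.

**Large images.** Suppose that $|Z_j(x)|>\tau+\kappa$ for all $j$. Divide the history into blocks at the threshold $\tau$, and consider a block of size at most $\tau$ that starts at $G_t^j$.

More than $\tau$ elements of $Z_j(x)$ come from ${\uparrow}x$. By Lemma 4 applied to the block, there is a $z\ge x$ such that $h(z)$ restricts to a quiet thread of the block. The restriction of $h(x)$ is a face of this thread. It is either quiet, and hence determined by $h(x)^j$, or one of at most $b(\tau)$ active threads.

Every other block is a single rewrite of some size $\sigma>\tau$. It allows at most $\sigma\le2^{\sigma\log\tau/\tau}$ continuations. The number of threads $h(x)$ in this case is therefore at most

$$M=n\,\bigl(1+b(\tau)\bigr)^{2n/\tau+1}\,2^{n\log\tau/\tau}=n\,2^{O(n\log\tau/\tau)}.$$

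**Small images.** Suppose that $|Z_j(x)|\le\tau+\kappa$ for some $j$. Record $j$, the subobject $Z_j(x)$, and the class of the cone $(A_x,x,z\mapsto h(z)^j)$ over it. There are at most $(n+1)^{\tau+\kappa+1}F(\tau)$ possibilities.

If $\partial x=\langle xf\rangle$, record also $f$ and the active thread $h(xf)$. The thread $xf$ is either quiet with $|\langle xf\rangle|<r$, or one of the at most $b(n)$ active faces of quiet threads. So $h(xf)$ has at most $N_{r-1}+b(n)$ possible values. If $x$ and $x'$ have the same record, an arrow between their cones satisfies the hypotheses of Lemma 11, and $h(x)=h(x')$.

Combining the cases gives

$$N_r\le b(n)+M+(n+1)^{\tau+\kappa+1}F(\tau)\bigl(1+\kappa(N_{r-1}+b(n))\bigr).$$

Iterating $\kappa$ times, summing over the edges, and adding the seeds counted by Lemma 5(2), we obtain

$$\delta(n)\le\bigl(n^\tau F(\tau)\bigr)^{O(1)}\,2^{O(n\log\tau/\tau)},\tag{2}$$

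with constants independent of $\tau$. For fixed $\tau$, the first factor is polynomial in $n$. Hence $\limsup_n\frac1n\log\delta(n)=O(\log\tau/\tau)$ for every $\tau\ge3$, and this limit is zero. ∎

### 5.4 The Classification

**Theorem 13 (Trichotomy).** *Let $\mathbf C$ be the category of finite presheaves over a non-empty finite category $\mathbb S$, and fix a skeleton with at least one edge.*

1. *If $\mathbb S$ is a groupoid, then $\delta(n)=\Theta(n)$.*
2. *If $\mathbb S$ is forest-like but not a groupoid, then $2^{\Omega(\sqrt n)}\le\delta(n)\le2^{o(n)}$.*
3. *If $\mathbb S$ is not forest-like, then $\delta(n)=2^{\Theta(n)}$.*

*Proof.* The upper bounds are Theorem 7(1) and Proposition 12. For the linear lower bound, create a hierarchy of size $\Omega(n)$ from the empty one. Every delta has this hierarchy as its right-hand side.

Propositions 8 and 9 give the other lower bounds for a single edge. In a general skeleton, choose an edge $(s,t)$. Place the data and its rules at $s$ and all its ancestors, and the schema and its rules at all remaining nodes. Use identity arrows within each group. This gives a history that is larger by a constant factor. Any delta for it restricts, on $(s,t)$, to a delta for the original history. ∎

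**Example.** If $\mathbb S$ is $\bullet\to\bullet$, the objects are functions, or forests of height one. The class of a cone is determined by the type of its distinguished element and the set of types of its leaves, so $F(\tau)\le2^{O(\tau)}$. Taking $\tau=\lceil\sqrt n\,\rceil$ in (2) gives

$$2^{\Omega(\sqrt n)}\le\delta(n)\le2^{O(\sqrt n\log n)}.$$

Thus $\sqrt n$ cannot be replaced by a higher power of $n$ in the lower bound of Theorem 13(2).

## 6 Conclusions

We have shown that the exponential growth of composed rule hierarchies cannot be avoided for graphs, even if the delta is tailored to the data and reproduces the other version only up to isomorphism. For our example, the composition of Harmer and Oshurko attains the lower bound (1) exactly. Among categories of finite presheaves over a finite category, only the Boolean ones admit polynomial deltas for all histories of hierarchies, and the Gödel–Dummett law separates intermediate from exponential growth.

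For an audit trail, this leaves a choice. It can keep the history itself, which in our example cannot be shortened to $o(n/\log n)$ rewrites of polynomial total size. Alternatively, over presheaves, it can require explicit rewrites and use the trimmed composition to obtain polynomial deltas.

As future work, it would be interesting to determine the exact growth of $\delta$ in the intermediate case and its dependence on the height of the forests. Our general upper bounds are proved for presheaves only, and a further step is to extend them to simple graphs with attributes.

## References

[1] N. Behr, R. Harmer & J. Krivine (2021): *Concurrency theorems for non-linear rewriting theories.* ICGT 2021. arXiv:2105.02842.

[2] N. Behr, R. Harmer & J. Krivine (2023): *Fundamentals of compositional rewriting theory.* J. Log. Algebr. Methods Program. 135. arXiv:2204.07175.

[3] O. Caramello (2012): *Topologies for intermediate logics.* arXiv:1205.2547.

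[4] A. Corradini, T. Heindel, F. Hermann & B. König (2006): *Sesqui-pushout rewriting.* ICGT 2006, LNCS 4178.

[5] V. Danos, T. Heindel, R. Honorato-Zimmer & S. Stucki (2014): *Reversible sesqui-pushout rewriting.* ICGT 2014, LNCS 8571.

[6] R. Dyckhoff & W. Tholen (1987): *Exponentiable morphisms, partial products and pullback complements.* J. Pure Appl. Algebra 49.

[7] R. Fagin, P. G. Kolaitis, L. Popa & W.-C. Tan (2005): *Composing schema mappings: second-order dependencies to the rescue.* ACM Trans. Database Syst. 30(4).

[8] R. Harmer & E. Oshurko (2020): *Knowledge representation and update in hierarchies of graphs.* J. Log. Algebr. Methods Program. 114. arXiv:2002.01766.

[9] R. Harmer & E. Oshurko (2020): *Reversibility and composition of rewriting in hierarchies.* GCM 2020. arXiv:2012.01661.

[10] F. C. Hennie (1965): *One-tape, off-line Turing machine computations.* Information and Control 8.

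[11] P. T. Johnstone (1979): *Conditions related to De Morgan's law.* Applications of Sheaves, Lecture Notes in Mathematics 753.

[12] J. Kari (1996): *Representation of reversible cellular automata with block permutations.* Math. Systems Theory 29.

[13] S. Lack & P. Sobociński (2005): *Adhesive and quasiadhesive categories.* RAIRO Theor. Inform. Appl. 39(3).

[14] J. Nešetřil & P. Ossona de Mendez (2006): *Tree-depth, subgraph coloring and homomorphism bounds.* European J. Combin. 27.

[15] R. F. Williams (1973): *Classification of subshifts of finite type.* Ann. of Math. 98.
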